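# The Accuracy Smoothness Dilemma with Several Holding Times: M-SSA without Spectral Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that rarely changes sign may still have many spurious turning points. Wildi's multivariate Smooth Sign Accuracy (M-SSA) criterion controls one holding time, and his solution theorem assumes a finite filter and a target with complete spectral support. We treat any number $m$ of holding times, dependent data, and filters of finite or infinite length. We find the necessary and sufficient form of completeness and then show that it can be dispensed with. For $m\ge3$ and every non-zero square-summable target, almost every admissible choice of holding times has a unique globally optimal predictor. It is explicit up to $m+1$ multipliers, both at infinite length and at all large finite lengths. The threshold three is sharp, and we identify all exceptions for $m=1,2$. For VAR(1) forecasts the solution holds at every interior constraint and every length exceeding $m$.

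## 1 Introduction

Users of a forecast read its sign, its direction and its acceleration. Noise causes false alarms in each of these, and suppressing them costs accuracy. For Gaussian processes, Rice (1944) related the rate of zero-crossings to the autocorrelation function (ACF). Kedem (1986) showed that the crossing rates of successive differences determine the successive lags of the ACF.

Wildi (2024, 2026a) maximizes target correlation subject to one holding time (HT), the mean duration between sign changes. Wildi (2026b) extends this to several explanatory series. His main result, Theorem 1, assumes white noise, finite length and complete spectral support. It gives a one-parameter form of the solution, monotonicity of the ACF on two branches of the parameter, and a formula for the accuracy-smoothness trade-off. Uniqueness is conditional on the optimum lying on these branches, and dependence is handled by truncation. For integrated processes, Wildi (2026c) certifies global optimality using the trust-region theory of Moré (1993). He also proves convergence in the filter length, assuming decaying weights and a multiplier that stays away from the boundary of its domain. All these results have a single HT constraint, and that theory does not cover several.

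We impose $m$ holding times at once and prove three theorems.

- Theorem 1 extends Wildi's theorem to all $m$, to dependent data and to infinite length, under a condition that is necessary and sufficient.
- Theorem 2, our main result, removes that condition. If $m\ge3$, then for **every** non-zero target the parametric solution is the unique optimum at almost every constraint. For $m\le2$ we list the targets for which this fails. We also obtain the exact order of the loss from a finite filter length.
- Theorem 3 exhibits targets for which no constraint has to be excluded, and characterizes them for one series.

Several ingredients are known. The absence of a duality gap for shift-invariant quadratic constraints on an infinite horizon goes back to Yakubovich (1992) and Megretski and Treil (1993). This concerns the optimal value, and an optimal predictor may still fail to exist. Parametrization by a positive trigonometric polynomial, with spectral atoms appearing at the boundary, comes from the moment-problem literature (Byrnes, Gusev and Lindquist, 1998; Ringh, Karlsson and Lindquist, 2016). The Hellinger problem of Ferrante, Pavon and Ramponi (2008) is an acausal relative of ours. Theorem 1 uses these duality ideas. The main new step is to show that boundary multipliers almost never occur, without any assumption on the decay or spectrum of the target.

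Section 2 states the criterion, Section 3 solves it, Section 4 gives applications and Section 5 concludes. The Appendix shows that the unrestricted finite-length problem is NP-hard.

## 2 M-SSA Criterion

### 2.1 Dependence

Let $\mathbf x_t$ be a zero-mean, purely non-deterministic stationary vector process with standardized Wold innovations $\epsilon_t\in\mathbb R^n$. M-SSA treats its targets one at a time, so we fix a scalar target $z_{t+\delta}$ with mean zero and finite variance.

We identify a causal linear predictor $y_t=\sum_{k\ge0}b_k'\epsilon_{t-k}$ with $b(w)=\sum_{k\ge0}b_kw^k$. These predictors form a real Hilbert space $\mathcal H_\infty$, with covariance as inner product. The components of $b$ lie in the Hardy space $H^2$ of the unit disc. The mean-squared error (MSE) predictor has weights $\gamma_k=E[z_{t+\delta}\epsilon_{t-k}]$. We assume throughout that $\gamma\ne0$.

For finite $L$, the space $\mathcal H_L$ is spanned by the components of either

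- $\epsilon_t,\dots,\epsilon_{t-L+1}$ (*innovation filters*, as in Wildi, 2026b), or
- $\mathbf x_t,\dots,\mathbf x_{t-L+1}$ (*data filters*, with no truncation of the Wold decomposition).

In both cases the spaces increase and their union is dense in $\mathcal H_\infty$. We write $\gamma^{(L)}$ for the projection of $\gamma$ on $\mathcal H_L$.

### 2.2 Several Holding Times

Let $1\le m<L\le\infty$. Writing $\int$ for the average over $\omega\in[-\pi,\pi]$, put
$$R_k(b)=E[y_ty_{t-k}]=\int\cos(k\omega)\,|b(e^{i\omega})|^2,\qquad R=(R_0,\dots,R_m)'.$$
Our criterion is
$$V_L(r)=\sup\{\langle\gamma,b\rangle:\ b\in\mathcal H_L,\ R(b)=r\}.\tag{1}$$
A *solution* is a filter attaining the supremum. By scaling we may take $r=(1,\rho)$, where $\rho\in\mathbb R^m$ lists the prescribed autocorrelations. For $m=1$ this is Wildi's criterion.

For Gaussian data, the holding time $ht_j$ of $\Delta^{j-1}y_t$ satisfies
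$$\operatorname{Var}(\Delta^jy_t)/\operatorname{Var}(\Delta^{j-1}y_t)=2-2\cos(\pi/ht_j)$$
(Kedem, 1986). The variance of $\Delta^jy_t$ is linear in $R_0,\dots,R_j$, with non-zero coefficient on $R_j$. Hence $\rho$ and $(ht_1,\dots,ht_m)$ are diffeomorphic coordinates. The case $m=3$ prescribes the rates of sign changes, turning points and inflection points. Only this interpretation uses Gaussianity.

### 2.3 Regularity and Completeness

For $\nu\in\mathbb R^{m+1}$, let $N_\nu(\omega)=\sum_{k=0}^m\nu_k\cos k\omega$. Define the self-adjoint operator $T_\nu$ on $\mathcal H_L$ by
$$\langle T_\nu b,b\rangle=\nu'R(b)=\int N_\nu|b|^2 .$$
Write $T_\nu=\sum\nu_kM_k$, so that $M_0=I$. For innovation filters, $T_\nu$ acts on each component as a banded Toeplitz matrix, and $M_1$ is Wildi's matrix $\mathbf M$.

Let $\mathcal C_L$ be the closed convex cone generated by $R(\mathcal H_L)$. Its dual cone is $\mathcal K_L=\{\nu:T_\nu\ge0\}$, whose interior consists of those $\nu\in\mathcal K_L$ with $T_\nu$ invertible.

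If $T_\nu=0$, then $\nu=0$. Indeed, $N_\nu$ is a difference of squared moduli of real polynomials of degree at most $m$. Applying these to one non-zero input series, with spectral density $f$, gives $\int N_\nu^2f=0$. Thus $\mathcal K_L$ contains no line, and $\mathcal C_L$ has interior points. A vector $r$ is *interior* exactly when $\nu'r>0$ for all $\nu\in\mathcal K_L\setminus\{0\}$.

For $\nu\in\operatorname{int}\mathcal K_L$ put
$$b(\nu)=T_\nu^{-1}\gamma^{(L)},\qquad\Psi_L(\nu)=R(b(\nu)).\tag{2}$$

- A constraint $r$ is **regular** if $r=\Psi_L(\nu)$ for such a $\nu$. An interior $r$ that is not regular is **singular**. Both properties are scale invariant, so they also apply to $\rho$.
- The target is **complete** if $\gamma^{(L)}\notin T_\nu\mathcal H_L$ for every $\nu\in\partial\mathcal K_L$.

We record three facts for $L=\infty$.

**(F1)** Testing with Fejér kernels gives $\mathcal K_\infty=\{\nu:N_\nu\ge0\}$. By duality, $\mathcal C_\infty$ consists of the cosine moments of finite positive measures on $[0,\pi]$. For $b\ne0$, the vector $R(b)$ is interior.

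**(F2)** $T_\nu$ is injective for $\nu\neq0$ (Hartman and Wintner, 1954). Indeed, if $T_\nu b=0$, each component $h$ of $b$ satisfies $N_\nu\bar h\in wH^2$. Then $N_\nu|h|^2$ is a real function in $wH^1$, so it vanishes.

**(F3)** For $h\in H^2$, Cauchy–Schwarz gives $|h(w)|\le C(1-|w|)^{-1/2}$ and $|h'(w)|\le C(1-|w|)^{-3/2}$. In particular, a rational function in $H^2$ has no pole in the closed disc.

## 3 Solution

We begin with the convex relaxation
$$\bar V_L(r)=\max\{\langle\gamma,b\rangle:\ b\in\mathcal H_L,\ r-R(b)\in\mathcal C_L\}.\tag{3}$$

**Proposition 1.** *For every interior $r$ there are $b\in\mathcal H_L$ and $\nu\in\mathcal K_L$ with*
$$T_\nu b=\gamma^{(L)},\qquad\mu:=r-R(b)\in\mathcal C_L,\qquad\nu'\mu=0.\tag{4}$$
*Whenever (4) holds, $b$ solves (3), and every $f$ feasible in (3) satisfies*
$$\langle\gamma,b-f\rangle=\tfrac12\langle T_\nu(b-f),b-f\rangle+\tfrac12\nu'(r-R(f)).\tag{5}$$

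**Proof:** The feasible set is $\{f:\langle T_\eta f,f\rangle\le\eta'r\text{ for all }\eta\in\mathcal K_L\}$. It is closed, convex and bounded, so a maximizer $b$ exists. The map $R$ is convex for the order defined by $\mathcal C_L$, and $f=0$ is strictly feasible. The convex multiplier theorem (Luenberger, 1969, §8.3) gives $\nu\in\mathcal K_L$ with $\nu'\mu=0$ such that $b$ maximizes $\langle\gamma,f\rangle-\frac12\nu'R(f)$ over $\mathcal H_L$. This yields (4).

Expanding the right side of (5) and using $\nu'r=\nu'R(b)=\langle\gamma,b\rangle$ gives the left side. Both terms on the right are non-negative. ∎

**Theorem 1.** *Let $1\le m<L\le\infty$.*

1. *If $r=\Psi_L(\nu)$, then $b(\nu)$ is the unique solution of (1).*
2. *Every interior $r$ is regular if and only if the target is complete. In that case $\Psi_L$ is a real-analytic diffeomorphism from $\operatorname{int}\mathcal K_L$ onto $\operatorname{int}\mathcal C_L$.*
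3. *If the target is complete, or if $L=\infty$, then $\Psi_L$ is injective and its Jacobian*
$$\mathbf J_{jk}=-2\langle M_jb(\nu),T_\nu^{-1}M_kb(\nu)\rangle$$
*is negative definite. In particular, the regular set is open.*
4. *In the same cases, at $r=\Psi_L(\nu)$,*
$$\nabla V_L(r)=\nu/2,\qquad\nabla^2V_L(r)=\tfrac12\mathbf J^{-1}.$$

**Proof:** If $r=\Psi_L(\nu)$, then (4) holds with $\mu=0$ and $T_\nu$ positive definite. By (5), $b(\nu)$ is the unique maximizer of (3), and hence of (1). This proves Assertion 1.

Under the hypotheses of Assertion 3,
$$T_\eta b(\nu)\ne0\quad\text{for all }\eta\ne0.\tag{6}$$
For $L=\infty$ this is (F2). For a complete target, $T_\eta b(\nu)=0$ would give $T_{\nu+\tau\eta}b(\nu)=\gamma^{(L)}$ along a whole line. That line meets $\partial\mathcal K_L$, a contradiction.

The formula for $\mathbf J$ follows from $\partial b/\partial\nu_k=-T_\nu^{-1}M_kb$, and (6) makes $\mathbf J$ negative definite. If $\Psi_L(\nu)=\Psi_L(\tilde\nu)$, then $b(\nu)=b(\tilde\nu)$ by Assertion 1, so $\nu=\tilde\nu$ by (6). This proves Assertion 3. Assertion 4 follows from $dV_L=\langle T_\nu b,db\rangle=\frac12\nu'dr$.

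Now let the target be complete and $r$ interior. The multiplier in (4) must be interior, so $\nu'\mu=0$ forces $\mu=0$. Thus $r$ is regular. The image of $\Psi_L$ is open and contained in $\mathcal C_L$, so it equals $\operatorname{int}\mathcal C_L$.

Conversely, suppose $\gamma^{(L)}=T_\nu b$ with $\nu\in\partial\mathcal K_L$. It suffices to find $\mu\in\mathcal C_L\setminus\{0\}$ with $\nu'\mu=0$ and $r=R(b)+\mu$ interior. Then $b$ solves (3) with $R(b)\ne r$, which is impossible for regular $r$ by the first paragraph.

For $L=\infty$, take the moments of a point mass at a zero of $N_\nu$ and use (F1).

For finite $L$, choose the pair $(\nu,b)$ so that $\dim\ker T_\nu$ is maximal. Put $\mu=\sum R(v_i)$ over a basis of this kernel. If $r$ were not interior, some $\eta\in\mathcal K_L\setminus\{0\}$ would satisfy $\eta'r=0$. Then $T_\eta$ would annihilate $b$ and all $v_i$. For the largest $\tau$ with $\nu-\tau\eta\in\mathcal K_L$, the operator $T_{\nu-\tau\eta}$ would have a larger kernel and still map $b$ to $\gamma^{(L)}$. This contradicts maximality. ∎

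**Remarks.** Take $m=1$, finite $L$ and innovation filters. Completeness then requires only that the first and last spectral weights of the target be non-zero, whereas Wildi requires all $L$.

His parameters are $\nu_i=-2\nu_0/\nu_1$ and $D_i=2/\nu_1$, and (2) becomes his formula. The condition $T_\nu>0$ gives $|\nu_i|>2\rho_{max}(L)$, so the optimum always lies on his two branches. Euler's relation $\mathbf J\nu=-2r$ gives his monotonicity statement,
$$d\rho_1/d\nu_i=-\nu_1^2\det\mathbf J/(4r_0^2)<0.$$
His trade-off formula, for standardized innovations, is $\partial V_L/\partial r_1=\nu_1/2$. The case $\rho_1=\rho_{MSE}$, which he excludes, is $\nu_1=0$.

We now drop completeness and take $L=\infty$. Call $\nu\in\partial\mathcal K_\infty$ **critical** if $\gamma=T_\nu b$ for some $b$. Then $\nu\ne0$, and $b$ is unique by (F2). By Proposition 1, every singular constraint has a critical multiplier.

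Write $N_\nu(\omega)=Q(\cos\omega)$ and $\tilde Q(w)=w^mQ\big((w+w^{-1})/2\big)$. The function $N_\nu b-\gamma$ contains only the powers $w^{-1},\dots,w^{-m}$. Therefore
$$\tilde Q\,b=w^m\gamma+p,\qquad p\text{ a polynomial with real coefficients},\quad\deg p<m.\tag{7}$$

Every non-zero boundary multiplier has the form
$$Q(s)=(1-s)^\alpha(1+s)^\beta\prod_{j=1}^l(s-c_j)^{2k_j}\,P(s).\tag{8}$$
Here $-1<c_1<\dots<c_l<1$, $k_j\ge1$, $P>0$ on $[-1,1]$, and
$$\deg P\le d:=m-\alpha-\beta-2\textstyle\sum k_j.$$

The exponents define finitely many **types**. For a fixed type, the parameter $u=(c_1,\dots,c_l,P)$ ranges over an open set $U\subset\mathbb R^D$, where $D=l+d+1$. The number of distinct zeros of $Q$ in $[-1,1]$ is
$$Z=l+\min(\alpha,1)+\min(\beta,1)\ge1.$$
Thus $D+Z\le m+1$, with equality exactly when $\alpha,\beta\le1$ and all $k_j=1$. We call these types **simple**.

The next result uses two classical theorems.

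- *Similarity principle* (Vekua, 1962, Ch. III). If $\phi\in C^1(\Omega)$ satisfies $|\bar\partial\phi|\le C|\phi|$ on a bounded domain $\Omega$, then $\phi=e^\sigma f$ with $\sigma$ bounded and $f$ holomorphic.
- *Luzin–Privalov theorem* (Privalov, 1956). Let $f$ be holomorphic in a Jordan domain with rectifiable boundary. If $f$ has non-tangential limit zero on a set of positive length, then $f\equiv0$.

**Proposition 2.** *Let $G$ be holomorphic in the unit disc. Suppose that for each $\zeta$ in a subset of the upper semicircle of positive length there is an affine function $\ell_\zeta$ with real coefficients such that $G-\ell_\zeta\in(w-\zeta)^2H^2$. Then $G$ is affine.*

**Proof:** In the upper half-disc define
$$\phi(w)=G'(w)-\frac{G(w)-\overline{G(w)}}{w-\bar w}.$$
Subtracting a real affine function from $G$ leaves $\phi$ unchanged. By (F3), $G-\ell_\zeta$ and its derivative tend to zero non-tangentially at $\zeta$. Hence so does $\phi$.

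Direct differentiation gives
$$\bar\partial\phi=\frac{\bar\phi}{w-\bar w}.$$
Choose $\varepsilon>0$ so that the given points $\zeta$ with $\operatorname{Im}\zeta>\varepsilon$ still have positive length. On $\Omega=\{|w|<1,\ \operatorname{Im}w>\varepsilon\}$ we have $|\bar\partial\phi|\le|\phi|/(2\varepsilon)$. The two theorems above give $\phi=0$ on $\Omega$. Thus $G'$ is real on $\Omega$, and so it is constant. ∎

**Proposition 3.** *For a simple type with $l+d\ge1$, the critical parameters form a Lebesgue null subset of $U$.*

**Proof:** The critical parameters with $\|b\|\le\Lambda$ form a closed subset of $U$, by weak compactness. Hence the critical set is measurable. Since $T_\nu$ acts componentwise, we may pass to a non-zero component of $\gamma$ and assume $n=1$. Note that $w^m\gamma$ is not a polynomial of degree less than $m$.

*Case $l\ge1$.* Fix all parameters except $c=c_1$, and write $Q=(s-c)^2Q_0$. By the Fejér–Riesz theorem, $Q_0(\cos\omega)=|q(e^{i\omega})|^2$ for a real polynomial $q$ of exact degree $m-2$ with all zeros in the closed disc. With $\zeta=e^{i\arccos c}$, Equation (7) gives, for each critical $c$,
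$$w^m\gamma+p_c\in q\,(w-\zeta)^2H^2 .$$

Fix one critical value $c_*$ and put $G=(w^m\gamma+p_{c_*})/q\in H^2$. For any critical $c$, the rational function $\ell_c=(p_{c_*}-p_c)/q$ lies in $H^2$. By (F3) it is a real polynomial, and its degree is at most one. Moreover $G-\ell_c\in(w-\zeta)^2H^2$.

If the critical values of $c$ had positive measure, Proposition 2 would make $G$ affine. Then $w^m\gamma=qG-p_{c_*}$ would have degree less than $m$, a contradiction. Fubini's theorem completes this case.

*Case $l=0$, $d\ge1$.* Here $Z=\alpha+\beta\ge1$ and $d=m-Z$. Write $P(\cos\omega)=\kappa|q(e^{i\omega})|^2$, where $\kappa>0$ and $q$ is real and monic of degree $d$, with all zeros in the open disc. These $q$ form an open subset of $\mathbb R^d$. It is connected, because the zeros can be shrunk to the origin. The map $(\kappa,q)\mapsto P$ is smooth and onto, and criticality does not depend on $\kappa$. It therefore suffices to show that the critical $q$ form a null set.

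With $q_0=(w-1)^\alpha(w+1)^\beta$, Equation (7) gives $w^m\gamma+p_q\in q_0^2\,q\,H^2$ for critical $q$. Fix one critical $q_*$ and put
$$G=(w^m\gamma+p_{q_*})/q_0^2\in q_*H^2,\qquad G\ne0.$$
As before, $\ell_q=(p_{q_*}-p_q)/q_0^2$ is a polynomial for each critical $q$. Its degree is at most $m-1-2Z\le d-2$, and $G-\ell_q\in qH^2$. Consequently every critical $q$ is a zero of the real-analytic function
$$\Phi(q)=\frac1{2\pi i}\oint_{|w|=1}\frac{G(w)}{q(w)}\,dw.$$

For real $|\tau|<1$ we have $\Phi((w-\tau)^d)=G^{(d-1)}(\tau)/(d-1)!$. If $\Phi$ vanished identically, $G$ would be a polynomial of degree at most $d-2$. This is impossible, since $G\ne0$ has $d$ zeros. Hence the zero set of $\Phi$ is null. ∎

The only simple types with $l=d=0$ have $N_\nu$ proportional to
$$1-\cos\omega\ \text{ or }\ 1+\cos\omega\quad(m=1),\qquad\qquad1-\cos2\omega\quad(m=2).\tag{9}$$
Call $(m,\gamma)$ **exceptional** if a multiplier listed in (9) for that $m$ is critical. No pair with $m\ge3$ is exceptional.

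**Theorem 2.** *Let $m\ge1$, and let $\gamma\ne0$ be any square-summable target. Interior and regular refer to $L=\infty$ unless stated otherwise.*

1. *If $(m,\gamma)$ is not exceptional, the regular $\rho$ form an open set of full Lebesgue measure among the interior $\rho$. If it is exceptional, there is a non-empty open set of interior $\rho$ at which (1) has no solution.*
2. *Let $r$ be regular, with solution $b^{(\infty)}$, and put $e_L=\operatorname{dist}(b^{(\infty)},\mathcal H_L)$. For all large $L$, the constraint $r$ is also regular at length $L$. Its unique solution $b^{(L)}$ satisfies*
$$\|b^{(L)}-b^{(\infty)}\|\le Ce_L,\qquad C^{-1}e_L^2\le V_\infty(r)-V_L(r)\le Ce_L^2,$$
*with $C$ independent of $L$.*
3. *For every interior $r$,*
$$\lim_{L\to\infty}V_L(r)=V_\infty(r)=\inf_{N_\nu>0}\tfrac12\big(\nu'r+\langle\gamma,T_\nu^{-1}\gamma\rangle\big).\tag{10}$$
*At $L=\infty$, Criterion (1) has at most one solution. It has one exactly when $\mu=0$ in (4).*

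**Proof:** We begin with the non-exceptional case of Assertion 1. Openness is part of Theorem 1. The difficulty is that one critical multiplier serves a whole family of constraints. We must also rule out that a null set of multipliers is spread over a set of constraints of positive measure.

*Step 1: localization.* Fix a type. The vectors $\partial_1\nu(u),\dots,\partial_D\nu(u)$ are linearly independent. Indeed, a vanishing variation of (8) satisfies
$$\dot P/P-\sum_j2k_j\dot c_j/(s-c_j)=0,$$
and taking residues gives $\dot c_j=0$ and then $\dot P=0$.

Cover $U$ by countably many closed balls $U_0\subset U$ with the following property: on each ball, fixed vectors $\eta_1,\dots,\eta_{m+1-D}$ complete the $\partial_i\nu(u)$ to a basis.

For $\Lambda\in\mathbb N$, let $X$ be the set of pairs $(u,r)$ with $u\in U_0$ and $r_0\le\Lambda$ for which (4) holds with multiplier $\nu(u)$. Denote the corresponding filter by $b_u$, so that $\|b_u\|^2\le\Lambda$.

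The set $X$ is compact. It is bounded because $|r_k|\le r_0$. Along a convergent sequence in $X$, a subsequence of the filters converges weakly. The relations $T_\nu b=\gamma$, $r-R(b)\in\mathcal C_\infty$ and $\nu'r=\langle\gamma,b\rangle$ pass to the limit, and together they are equivalent to (4).

Every singular $r$ occurs in one of these countably many sets $X$. It remains to show that each projection of $X$ on the $r$-coordinate is null.

*Step 2: a Lipschitz estimate.* Write $N_u=N_{\nu(u)}$. By the product form (8), uniformly in $\omega$ and $u,\tilde u\in U_0$,
$$|\partial_iN_u|\le C\sqrt{N_u},\qquad\big|\sqrt{N_u}-\sqrt{N_{\tilde u}}\big|\le C|u-\tilde u|.\tag{11}$$
For $(u,r)\in X$, the vector $\mu$ consists of the moments of a measure supported on the zeros of $N_u$. By (11), $\partial_iN_u$ vanishes there. Hence
$$\partial_i\nu(u)'r=g_i(u):=\int\partial_iN_u\,|b_u|^2.\tag{12}$$

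Take two parameters $u,\tilde u$ occurring in $X$, with multipliers $\nu,\tilde\nu$, symbols $N,\tilde N$ and filters $b,\tilde b$. From $T_\nu b=T_{\tilde\nu}\tilde b=\gamma$ we obtain
$$T_{\nu+\tilde\nu}(b-\tilde b)=T_{\tilde\nu-\nu}(b+\tilde b).$$
By (11), $|\tilde N-N|\le C|u-\tilde u|(N+\tilde N)^{1/2}$. Pairing with $b-\tilde b$ and applying Cauchy–Schwarz therefore gives
$$\Big(\int(N+\tilde N)|b-\tilde b|^2\Big)^{1/2}\le C|u-\tilde u|.$$
Using (11) once more,
$$|g_i(u)-g_i(\tilde u)|\le\int|\partial_iN|\,|b-\tilde b|\,|b+\tilde b|+\int|\partial_iN-\partial_i\tilde N|\,|\tilde b|^2\le C|u-\tilde u|.$$

*Step 3: the singular set is null.* Put $v=(\eta_j'r)_j$, and let $Y\subset\mathbb R^{m+1}$ be the compact image of $X$ under $(u,r)\mapsto(u,v)$. By (12), the vector $r$ is recovered from $(g(u),v)$ through an invertible matrix depending smoothly on $u$. So $r$ is a Lipschitz function on $Y$. Lipschitz maps from subsets of $\mathbb R^{m+1}$ to $\mathbb R^{m+1}$ preserve null sets, so it suffices to show that $Y$ is null.

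- If the type is not simple, fix $u$. Then $r$ lies in $R(b_u)$ plus the span of $Z$ vectors. The section of $Y$ thus lies in an affine subspace of dimension at most $Z<m+1-D$. Fubini's theorem applies.
- If the type is simple and $l+d\ge1$, the $u$-projection of $Y$ is null by Proposition 3.
- For the types in (9), $Y$ is empty because $(m,\gamma)$ is not exceptional.

The singular set is therefore a null cone, and its section $r_0=1$ is null in $\mathbb R^m$.

*Step 4: Assertion 2.* Let $r=\Psi_\infty(\nu^*)$. On a small closed ball around $\nu^*$, the operators $T_\nu$ are bounded below uniformly in $L$. Hence $\nu\mapsto b(\nu)$ and $\Psi_L$ have uniformly bounded first and second derivatives there.

For $f\in\mathcal H_\infty$, solving $T_{\nu^*}h=f$ at length $L$, with $f$ projected on $\mathcal H_L$, gives the projection of the infinite-length solution on $\mathcal H_L$ in the equivalent inner product $\langle T_{\nu^*}\cdot,\cdot\rangle$. These projections converge. Taking $f=\gamma$ shows that the length-$L$ filter $b(\nu^*)$ is within $Ce_L$ of $b^{(\infty)}$, so $|\Psi_L(\nu^*)-r|\le Ce_L$. Taking $f=M_kb^{(\infty)}$ shows that the Jacobians of $\Psi_L$ at $\nu^*$ converge to the invertible Jacobian $\mathbf J$ of $\Psi_\infty$.

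For large $L$, the map $\nu\mapsto\nu-\mathbf J^{-1}(\Psi_L(\nu)-r)$ has Lipschitz constant at most $1/2$ on a fixed smaller ball. It moves the centre by $O(e_L)$, so it has a fixed point within $O(e_L)$ of $\nu^*$. Thus $r$ is regular at length $L$, and
$$e_L\le\|b^{(L)}-b^{(\infty)}\|\le Ce_L.$$
Identity (5), applied at $L=\infty$ with $f=b^{(L)}$, gives both bounds on the loss.

*Step 5: Assertion 3.* We first show that complete targets are dense at $L=\infty$. Consider a target whose first component, for all large $k$, equals $\varepsilon2^{-j}$ at $k=4^j$ and vanishes elsewhere, with $\varepsilon>0$. Such targets are dense.

If one had a critical multiplier, (7) would give $w^m\gamma+p=(1-\bar\zeta w)^2h$ in that component, with $|\zeta|=1$ and $h\in H^2$. The bounded sequence $a_k=\zeta^kh_k$ would then have second differences of modulus $|\gamma_{k-m}|$ for $k\ge m$. At $k=4^j+m-1$ and $i=4^{j-1}$ this gives
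$$|a_{k+i}-2a_k+a_{k-i}|=\varepsilon2^{-j}4^{j-1}\to\infty,$$
a contradiction.

For complete targets, Theorem 1 and Assertion 2 give $V_L(r)\to\bar V_\infty(r)$. The feasible sets do not depend on $\gamma$ and lie in the ball of radius $\sqrt{r_0}$. So the values are uniformly Lipschitz in $\gamma$, and the convergence extends to all targets. Since $V_L\le V_\infty\le\bar V_\infty$, we get $V_\infty=\bar V_\infty$.

For $N_\nu>0$ and $R(f)=r$, completing the square gives $2\langle\gamma,f\rangle\le\nu'r+\langle\gamma,T_\nu^{-1}\gamma\rangle$. Conversely, for the pair $(b,\nu)$ in (4),
$$\langle\gamma,(T_\nu+\varepsilon I)^{-1}\gamma\rangle\le\langle T_\nu b,b\rangle=\nu'r=\bar V_\infty(r).$$
Letting $\varepsilon\to0$ proves (10). By (5) and (F2), $b$ is the only maximizer of (3). Hence (1) has a solution exactly when $R(b)=r$, and that solution is $b$.

*Step 6: the exceptional case.* Let $\gamma=T_\nu b$ with $N_\nu$ as in (9). This symbol has $m$ zeros in $[0,\pi]$, and their moment vectors $\mu_1,\dots,\mu_m$ are linearly independent. Together with $R(b)$ they form a basis, since $\nu'R(b)>0=\nu'\mu_j$.

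Each vector $\tau_0R(b)+\sum\tau_j\mu_j$ with positive coefficients is interior. It satisfies (4) with filter $\sqrt{\tau_0}\,b$, multiplier $\nu/\sqrt{\tau_0}$ and $\mu\ne0$. By Assertion 3, Criterion (1) has no solution on this open cone. ∎

**Remark.** Suppose $\sum k^2|\gamma_k|<\infty$. The only decaying solution of $b_k-\frac12(b_{k-1}+b_{k+1})=\gamma_k$, $k\ge0$, is $b_k=-2\sum_{j>k}(j-k)\gamma_j$, and it is square-summable. The boundary condition is $b_{-1}=0$. Changing signs, or separating even and odd lags, shows that the exceptional cases are exactly:

- $m=1$, and either $\sum(k+1)\gamma_k=0$ or $\sum(-1)^k(k+1)\gamma_k=0$;
- $m=2$, and both $\sum(k+1)\gamma_{2k}=0$ and $\sum(k+1)\gamma_{2k+1}=0$.

Both cases occur, so the threshold $m\ge3$ is sharp.

Our last theorem identifies targets that have no singular constraints at all.

**Theorem 3.** *Consider innovation filters.*

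1. *Let $\gamma_k'=a'A^kS$, where $a\ne0$, $S$ is invertible and $A$ has spectral radius below one. Then $\gamma$ is complete for all $m<L\le\infty$.*
2. *The same holds if $a'\gamma_k=\int_{-1}^1s^k\,dF(s)$ for some $a\in\mathbb R^n$ and some non-zero finite positive measure $F$.*
3. *Conversely, let $n=1$. If $\gamma$ is complete at $L=m+1$ for infinitely many $m$, then it has the form in Assertion 2.*
4. *If $m\le n$ and $m<L<\infty$, almost every $\gamma^{(L)}\in\mathbb R^{nL}$ is complete.*

**Proof:** In Assertion 2, $F$ has no mass at $\pm1$, because $\gamma_k\to0$. Suppose $\gamma^{(L)}=T_\nu b$ with $\nu\in\partial\mathcal K_L$.

First let $L$ be finite. The underlying Toeplitz matrix has a real null vector $v\neq0$, which we view as a polynomial. Reflecting zeros of $v$ out of the open disc preserves $|v|$ on the circle, and hence preserves $\int N_\nu|v|^2=0$. Since the matrix is positive semidefinite, the new polynomial is again a null vector. We may thus assume that $v$ has no zeros in the open disc. Now $\sum v_k\gamma_k=0$. This is impossible, since $a'v(A)S\ne0$ in Assertion 1 and $\int v\,dF\ne0$ in Assertion 2.

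Next let $L=\infty$. Write $N_\nu=|q|^2$, where $q$ is real, $q(0)>0$, and $q$ has no zeros in the open disc but has a zero $\zeta$ on the circle. Put $h=qb$. Then
$$\langle h,qf\rangle=\langle\gamma,f\rangle\quad\text{for all }f\in\mathcal H_\infty.\tag{13}$$
By (F3), $h$ tends to zero radially at $\zeta$. Since $q$ is outer, $q\mathcal H_\infty$ is dense, so (13) determines $h$.

In Assertion 1, Equation (13) is solved by
$$h(w)'=a'q(A)^{-1}(I-wA)^{-1}S,\tag{14}$$
which does not vanish at $\zeta$. This is a contradiction.

In Assertion 2, insert $f(w)=a/\big(q(\lambda w)(1-\tau w)\big)$ in (13), with $0<\lambda<1$ and real $|\tau|<1$. The right side equals $\int dF(s)/\big(q(\lambda s)(1-\tau s)\big)$. Since $|q(w)/q(\lambda w)|\le2^m$ in the closed disc, the left side tends to $a'h(\tau)$ as $\lambda\to1$. Fatou's lemma at $\tau=0$ shows that $1/q\in L^1(F)$. Dominated convergence and analytic continuation then give
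$$a'h(w)=\int\frac{dF(s)}{q(s)(1-ws)},\qquad|w|<1.$$
The real part is at least $\frac12\int dF/q>0$, which is again a contradiction.

For Assertion 3, let $\mathcal F$ be the set of real polynomials with $f(0)=1$ and no zeros in the closed disc. Suppose $\langle\gamma,f\rangle$ takes both signs on $\mathcal F$. Join two such polynomials by a path $f_\tau$ in $\mathcal F$ of bounded degree, contracting each to $1$ through $f(\lambda w)$. Put
$$v_\tau(w)=f_\tau(w)+w^mf_\tau(1/w).$$
For every large $m$, the values $\langle\gamma,v_\tau\rangle$ at the two ends have opposite signs, because $\gamma_k\to0$. So $\langle\gamma,v_\tau\rangle=0$ for some $\tau$.

The function $v_\tau/f_\tau-1$ is a Blaschke product of degree $m$. Hence $v_\tau$ has $m$ distinct zeros $e^{i\omega_j}$ on the circle. The Toeplitz matrix $\big(\sum_j\cos((k-k')\omega_j)\big)_{k,k'=0}^m$ is positive semidefinite with kernel $\mathbb Rv_\tau$. It equals some $T_\nu$ at $L=m+1$, and its range contains $\gamma^{(L)}$. This contradicts completeness.

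After a change of sign, therefore, $\langle\gamma,f\rangle\ge0$ on $\mathcal F$. Taking limits gives $\langle\gamma,(1-w)^i(1+w)^j\rangle\ge0$ for all $i,j\ge0$. By Hausdorff's (1921) theorem, these inequalities characterize the moment sequences of finite positive measures on $[-1,1]$.

For Assertion 4, the unit vectors in $\partial\mathcal K_L$ form a semialgebraic set of dimension at most $m-1$. Each corresponding range $T_\nu\mathcal H_L$ has dimension at most $n(L-1)$. Their union is semialgebraic of dimension at most $nL+m-1-n<nL$. ∎

Assertion 3 is a real analogue, in spirit, of the Gleason–Kahane–Żelazko theorem for Hardy spaces of Mashreghi and Ransford (2015).

## 4 Applications

### 4.1 Forecasting

Let $\mathbf x_t=A\mathbf x_{t-1}+S\epsilon_t$ be a stationary VAR(1), as in the two VAR(1) examples of Wildi (2026b). Suppose the MSE forecast is $a'\mathbf x_t$ with $a\ne0$. By Theorems 1 and 3, every interior choice of any number of holding times has a unique optimal innovation filter, at every length $L>m$.

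At $L=\infty$, factor $N_\nu=|q|^2$ with $q$ free of zeros in the closed disc. The calculation in (14) gives the exact recursion
$$q(B)\,y_t=a'q(A)^{-1}\mathbf x_t,$$
where $B$ is the backshift operator. Each additional holding time thus adds at most one autoregressive lag.

Theorem 3 also covers long memory. For an ARFIMA$(0,d,0)$ process with $0<d<1/2$ and horizon $\delta\ge0$,
$$\gamma_k=\frac{\sin\pi d}{\pi}\int_0^1s^{k+\delta+d-1}(1-s)^{-d}\,ds,$$
which has the form in Assertion 2.

### 4.2 Smoothing

Take $z_t=2\epsilon_t-\epsilon_{t-1}$, $\delta=0$ and $\rho_1=\dots=\rho_m=\varrho\in(0,1)$. At $L=\infty$, Conditions (4) hold with
$$b=\sqrt{1-\varrho},\qquad N_\nu=\frac{2-2\cos\omega}{\sqrt{1-\varrho}},\qquad\mu=\varrho\,(1,\dots,1)'.$$
The supremum of the target correlation is $2\sqrt{(1-\varrho)/5}$, and no causal linear filter attains it. Thus "almost every" in Theorem 2 cannot be replaced by "every", for any $m$.

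For $m=1$, the spectral weights are proportional to $\sin\omega_k(1-\cos\omega_k)\ne0$, where $\omega_k=k\pi/(L+1)$. Wildi's theorem therefore applies at every large finite length. Yet its solutions cannot converge in mean square, since a limit would attain the supremum.

### 4.3 Signal Extraction

Let the target be a Hodrick–Prescott trend or an ideal bandpass component of a stationary system, with non-zero MSE predictor. Prescribe the rates of sign changes, turning points and inflection points. Theorem 2 applies with no further check on the target.

For almost every admissible triple, the multiplier is the unique minimizer of the convex function of four variables in (10). With $N_\nu=|q|^2$ as in Section 4.1, the predictor follows from one backward and one forward stable recursion:
$$\sum_{j=0}^3q_jh_{k+j}=\gamma_k,\qquad\sum_{j=0}^3q_jb_{k-j}=h_k,\qquad b_k=0\ \text{ for }k<0.$$

## 5 Conclusion

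The parametric M-SSA solution extends from one holding time to arbitrarily many. It is valid at all interior constraints exactly when the target is complete. With three or more holding times, it is valid at almost all of them for every non-zero target, provided the filter is long enough. The required length depends on the target and the constraint. We do not solve singular constraints at a fixed finite length, and the Appendix shows that an efficient general method is unlikely to exist.

## 6 Appendix

**Proposition 4.** *With $m$ as part of the input, Criterion (1) is NP-hard, even for univariate white noise and $L=m+1$.*

**Proof:** We reduce from PARTITION, using the classical zero-flipping ambiguity of spectral factorization. Given positive integers $a_1,\dots,a_m$ with sum $W\ge2$, put $\tau_j=a_j/W^2$ and
$$f_j^\pm(w)=(1+w)\pm\tau_j(w-1).$$
Let $r=R(\prod_jf_j^+)$. The polynomials $f_j^+$ and $f_j^-$ are reversals of each other. Hence the feasible filters are exactly $\pm\prod_jf_j^{s_j}$, for arbitrary signs $s_j$.

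Take $\gamma_k=\operatorname{Re}\big(i^k(1+i)^{-m}\big)$ for $k\le m$. All these data are rational and computable in polynomial time. Since $f_j^\pm(i)=(1+i)(1\pm i\tau_j)$, the objective is, up to the overall sign,
$$\operatorname{Re}\prod_j(1+is_j\tau_j)=1+\tfrac12\sum_j\tau_j^2-\frac{(\sum_js_ja_j)^2}{2W^4}+\theta,\qquad|\theta|\le\sum_{k\ge2}\frac{W^{-2k}}{(2k)!}\le\frac1{20W^4}.$$
This quantity is positive. Therefore $V_L(r)>1+\frac12\sum\tau_j^2-1/(4W^4)$ if and only if $\sum s_ja_j=0$ for some choice of signs. ∎
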